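# Choosing the Surrogate in Follow The Approximate Leader: Applications in Portfolio Selection and Exp-Concave Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Follow The Approximate Leader (FTAL) replaces each loss by a convex lower bound and minimizes the sum of these surrogates. We ask how much can be gained by choosing the surrogates well. In online portfolio selection with $n$ assets and returns in $[r,1]$, the usual surrogates are *ridge functions*: they depend on a portfolio only through its return in that round. We prove that for $n\gtrsim\log(1/r)$ and $T\ge\mathrm{poly}(n/r)$, every choice of ridge surrogates, with any convex regularizer, has regret $\Omega(r^{-1}n\log T)$. The adaptive-curvature quadratic of Putta and Agrawal is therefore optimal in this class. The exact losses are strictly worse: Follow The Leader has regret $\Theta(r^{-2}n\log T)$. We then construct a non-ridge surrogate, whose curvature depends on the point where it is evaluated, with regret $O(n^{3/2}\log^2(n/r)\log T)$. The same construction gives FTAL polylogarithmic regret for exp-concave losses on any convex body, with no bound on the gradients.

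## 1. Introduction

In online convex optimization, a player chooses $w_t$ from a convex set $\mathcal D\subseteq\mathbb R^n$, sees a convex loss $f_t$, and pays $f_t(w_t)$. After $T$ rounds, the regret against $u\in\mathcal D$ is $\mathrm{Reg}_T(u)=\sum_{t=1}^T\big(f_t(w_t)-f_t(u)\big)$. Follow The Leader (FTL) plays a minimizer of the past losses. Follow The Approximate Leader [4] first replaces each $f_t$ by a lower bound $\hat f_t$ that touches it at $w_t$.

For portfolio selection with returns in $[r,1]$, the known regret bounds are $O(r^{-2}n\log T)$ for FTL and $O(r^{-1}n\log T)$ for FTAL with quadratic surrogates [4]. Putta and Agrawal [13] let the curvature of the quadratic adapt to $w_t$, and obtain the second bound without knowing $r$.

These results suggest treating the surrogate as something to optimize. Does approximating the leader really beat following it? Could a better surrogate remove the factor $r^{-1}$ as well? We answer both questions.

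### 1.1. Our Contributions

We determine, up to a constant factor, the best regret attainable with ridge surrogates when $n\gtrsim\log(1/r)$ (Theorem 7). The lower bound allows surrogates that are non-smooth and depend on the whole history, and regularizers tuned to $n$, $r$ and $T$. It also shows that the gap between the two bounds above is real.

We then show that the ridge form is the obstacle. An explicit surrogate, built from the current gradient and a fixed barrier, reduces the dependence on $1/r$ from linear to polylogarithmic (Theorems 5, 8 and 9). The algorithm uses no hints, restarts or changing regularizer.

### 1.2. Notation

The probability simplex is $\Delta_n$, the standard basis vectors are $e_j$, and the all-ones vector is $\mathbf 1$. We write $\nabla_t=\nabla f_t(w_t)$ and $\mathrm B_F(u\|w)=F(u)-F(w)-\nabla F(w)^\top(u-w)$. The *oscillation* of a function or vector is its supremum minus its infimum. The letters $c,C$ and all asymptotic notation refer to absolute positive constants. Throughout, $T\ge2$.

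## 2. Follow The Approximate Leader

**Definition 1** *A* surrogate *for $f_t$ is a convex function $\hat f_t$ such that*
$$f_t(w_t)+\nabla_t^\top(u-w_t)\le\hat f_t(u)\le f_t(u)\qquad\forall u\in\mathcal D.$$
*It is a* ridge surrogate *if $\hat f_t(u)$ is a function of $\nabla_t^\top u$ alone.*

A *regularizer* is a convex function $R:\mathcal D\to[0,\infty]$ with minimum $0$, fixed before the game. The choice $R=0$ is allowed. Let $\hat g_t=R+\sum_{s\le t}\hat f_s$.

> **Algorithm 1: FTAL with general surrogates**
>
> For $t=1,\dots,T$:
> 1. Play $w_t\in\arg\min_{\mathcal D}\hat g_{t-1}$.
> 2. Observe $f_t$ and choose a surrogate $\hat f_t$.

Surrogates and ties may be decided by any deterministic rule. We assume that the minimizers exist.

### 2.1. Regret Identity

Let $\delta_t=\hat g_t(w_t)-\min\hat g_t\ge0$. Then $f_t(w_t)=\delta_t+\min\hat g_t-\min\hat g_{t-1}$. Summing gives a form of the standard regret equality [12, Lemma 7.1].

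**Lemma 2** *Algorithm 1 satisfies $\sum_tf_t(w_t)=\sum_t\delta_t+\min\hat g_T$. Hence, whenever $R(u)<\infty$,*
$$\mathrm{Reg}_T(u)=\sum_{t=1}^T\Big(\delta_t-(f_t-\hat f_t)(u)\Big)+R(u)-\big(\hat g_T(u)-\min\hat g_T\big).$$

An upper bound may discard the two subtracted terms. A lower bound must control both.

## 3. Curvature That Adapts to the Comparator

We consider exp-concave losses together with a barrier-like function $F$.

**Assumption 3** *The set $\mathcal D$ is compact, each $f_t$ is differentiable, and $e^{-f_t}$ is concave on $\mathcal D$. The function $F$ is convex and $C^2$ near $\mathcal D$. Write $\|v\|_u^2=v^\top\nabla^2F(u)v$. There are $\nu\ge1$ and $L\ge8$ with $n,\nu\le e^L$ such that, for all $t$, all $u,w\in\mathcal D$ and all $v\in\mathbb R^n$:*

- *(a) $\min_{\mathcal D}F=0$, $F(u)\le\nu L$, and $(\nabla F(u)^\top v)^2\le\nu\|v\|_u^2$;*
- *(b) $\|v\|_u\ge\frac12\|v\|_w$ whenever $\|u-w\|_w\le\frac12$;*
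- *(c) $|\nabla f_t(w)^\top v|\le2\|v\|_w$;*
- *(d) $\|v\|_2^2\le e^L\|v\|_u^2$, $\|\nabla f_t(w)\|_2^2\le e^L$, and $2+|\nabla f_t(w)^\top(u-w)|\le e^L$.*

> **Algorithm 2: FTAL with comparator-adaptive curvature**
>
> Run Algorithm 1 with $R=40F$ and, writing $z_t(u)=-\nabla_t^\top(u-w_t)$,
> $$\hat f_t(u)=f_t(w_t)-z_t(u)+\frac{\beta_t(u)}2z_t(u)^2,\qquad\beta_t(u)=\frac{\exp\big(F(u)/(\nu L)\big)}{e^4\,(2+z_t(u))^{1-3/L}}.$$

This surrogate has the same shape as that of [13]. There, the coefficient $\beta_t$ is evaluated at the iterate $w_t$. Here it is evaluated at the comparator $u$.

### 3.1. New Regret Inequality

**Lemma 4** *Under Assumption 3, the function $\hat f_t$ of Algorithm 2 is a surrogate. With $\sigma_t=z_t^2/(2+z_t)$ and $c_0=e^{-4}/64$,*
$$\nabla^2\hat f_t(u)\succeq c_0\left(\frac{\nabla_t\nabla_t^\top}{1+L\sigma_t(u)}+\frac{\sigma_t(u)}{\nu L}\nabla^2F(u)\right)\qquad\forall u\in\mathcal D.$$

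Wherever the surrogate loses curvature along $\nabla_t$, it gains curvature in all directions. This exchange gives the following bound.

**Theorem 5** *Under Assumption 3, Algorithm 2 satisfies, for all $u\in\mathcal D$,*
$$\mathrm{Reg}_T(u)\le40\nu L+Cn\sqrt\nu\,L^2\log T.$$

Appendix A.1 compares this with earlier bounds for FTAL.

## 4. Application: Online Portfolio Selection

Here $\mathcal D=\Delta_n$ with $n\ge2$, and $f_t(w)=-\log(r_t^\top w)$ for a return vector $r_t$. A ridge surrogate is a function of $r_t^\top u$.

**Assumption 6** *For all $t$, $r_t\in[r,1]^n$ and $\|r_t\|_\infty=1$, where $r>0$.*

**Table 1:** Worst-case regret of Algorithm 1 for $r\le1/8$, $n\ge128\log(1/r)$ and $T\ge(Cn/r)^{96}$. New results are marked $\star$.

| Surrogate | Upper bound | Lower bound |
|---|---|---|
| Exact loss (FTL) | $r^{-2}n\log T$ [4] | $r^{-2}n\log T$ $\star$ |
| Quadratic ridge | $r^{-1}n\log T$ [4, 13] | $r^{-1}n\log T$ $\star$ |
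| Best ridge | $r^{-1}n\log T$ [4, 13] | $r^{-1}n\log T$ $\star$ |
| Algorithm 2 | $n^{3/2}\log^2(n/r)\log T$ $\star$ | |

### 4.1. New Lower Bounds

**Theorem 7** *Let $n\ge8$, $r\le1/8$ and $T\ge(Cn/r)^{96}$. For every instance of Algorithm 1 with ridge surrogates, there are returns satisfying Assumption 6 and a portfolio $u$ such that:*

- *(a) $\mathrm{Reg}_T(u)\ge c\,n\min\{r^{-1},e^{n/64}\}\log T$;*
- *(b) if $\hat f_t=f_t$ always, $\mathrm{Reg}_T(u)\ge c\,n\min\{r^{-2},e^{n/64}\}\log T$;*
- *(c) if $\hat f_t(u)$ is always a polynomial of degree at most two in $r_t^\top u$, $\mathrm{Reg}_T(u)\ge c\,n\,r^{-1}\log T$.*

Theorem 8 of [13] gives regret at most $\frac n{2r}\big(\log(2T^2/n+1)+1\big)$ for the adaptive-curvature quadratic. By part (a), no ridge surrogate improves on this by more than a constant factor once $n\ge64\log(1/r)$. Putta and Agrawal ask whether their surrogate can lead to regret $O(n\log T)$. Part (c) rules this out within Algorithm 1, for every valid curvature rule and every regularizer.

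The idea of the proof is as follows. Rescale the returns to $[1,1/r]$, and consider a surrogate built at a portfolio that earned about $1$. Near that portfolio its average curvature is $O(1)$. At portfolios earning about $1/r$, its average curvature is $O(r)$, because it is trapped between the loss and the tangent. The exact loss has curvature only $O(r^2)$ there. The market can therefore maintain $1/r$ portfolios, or $1/r^2$ for the exact loss, that share almost no curvature. It extracts regret $n\log T$ from each.

### 4.2. New Regret Bound

**Theorem 8** *Under Assumption 6, take $F(u)=-\sum_i\log(u_i+r/n)$, shifted to have minimum zero on $\Delta_n$. Take $\nu=n$ and $L=8+2\log(n/r)$. Then Algorithm 2 satisfies, for all $u\in\Delta_n$,*
$$\mathrm{Reg}_T(u)=O\big(n^{3/2}\log^2(n/r)\log T\big).$$

The factor $\exp(F(u)/(\nu L))$ in $\beta_t(u)$ always lies between $1$ and $e$. Deleting it leaves a ridge surrogate, to which Theorem 7 applies. For $n=\lceil\log T\rceil$ and $1/r=T^{1/96}/(Cn)$, this deletion raises the regret from $O(\log^{9/2}T)$ to $\Omega(T^{1/96})$.

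## 5. Application: Exp-Concave Optimization

Let $\mathcal K\subset\mathbb R^n$ be a convex body. By John's theorem, we may choose coordinates in which $\mathcal K$ contains the unit ball and lies in the concentric ball of radius $n$.

### 5.1. New Regret Bound

**Theorem 9** *Let $F$ be a $\nu$-self-concordant barrier for $\mathcal K$. Suppose that $e^{-\alpha f_t}$ is concave on $\mathcal K$ for some $\alpha>0$, and that $f_t$ is finite and differentiable in the interior. Run Algorithm 2 on the losses $\alpha f_t$ over $\mathcal D=(1-1/T)\mathcal K$, with $L=8+2\log(n\nu T)$ and $F$ shifted to have minimum zero on $\mathcal D$. Then, for all $u\in\mathcal K$,*
$$\mathrm{Reg}_T(u)=O\big(\alpha^{-1}(\nu L+n\sqrt\nu\,L^2\log T)\big).$$

Every convex body has a barrier with $\nu=O(n)$ [11], which gives regret $O(\alpha^{-1}n^{3/2}\log^3(nT))$. This covers portfolio selection without Assumption 6. For a Euclidean ball, $\nu=O(1)$ and the regret is $O(\alpha^{-1}n\log^3(nT))$.

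## 6. Conclusions

In the regime of Table 1, the choice of surrogate determines how the regret of FTAL depends on market variability. The dependence is $r^{-2}$ for the exact losses, $r^{-1}$ for the best ridge surrogates, and at most polylogarithmic for general convex surrogates.

Theorem 7 is tight in that regime. We have not shown that Theorem 8 is tight, and we do not know whether some convex surrogate attains $O(n\log T)$. Algorithm 2 stores all past gradients, and we claim no advantage in running time. The best ridge surrogate for $n\ll\log(1/r)$ also remains undetermined.

## Appendix A. Prior Work

### A.1. FTAL

Hazan et al. [4] prove regret $O((\alpha^{-1}+GD)n\log T)$ for FTAL, where $G$ bounds the gradients and $D$ is the diameter. They avoid the term $GD$ with a different method, exponential weighting. Putta and Agrawal [13] replace the worst-case curvature by the smallest curvature met along the trajectory. Their bound remains inversely proportional to that curvature. Theorem 9 removes this dependence within FTAL, at the price of a factor $\sqrt\nu L^2$.

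### A.2. Online Portfolio Selection

**Upper bounds.** Bounds polynomial in $1/r$ appear in [2, 4, 5, 13]. Theorem 7 covers the leader-based algorithms of [4, 5, 13], including their regularized versions. It does not address mirror-descent updates.

Regret $O(n\log T)$ is attained by Cover [3], by Jézéquel et al. [7], and, with cost per round independent of $T$, by Jouanne et al. [8]. Other polylogarithmic bounds appear in [9, 10, 14]. Theorem 8 does not improve on the minimax rate. Its point is that a change of surrogate alone removes the polynomial dependence on $1/r$.

Each of the methods just listed goes outside Algorithm 1, through averaging, a data-dependent volumetric term, changing learning rates, linear biases or restarts. For example, [8] combines a non-quadratic ridge surrogate with a volumetric term. Theorem 7 shows that no redesign of the ridge surrogate or the fixed regularizer could replace such an addition.

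**Lower bounds.** The closest result is due to Zimmert et al. [14]. They prove a bound of $\Omega(2^n\log T\log\log T)$ for exact losses with the log-barrier regularizer and unrestricted returns. We borrow their idea of walking the iterate among many portfolios and collecting a stability term at each.

Theorem 7 treats all ridge surrogates and all regularizers, and finds the exact power of $r$. This requires an averaging argument in place of Hessian formulas. It also requires a comparator at which the terms $f_t-\hat f_t$ of Lemma 2 do not cancel the regret collected.

Some condition on $n$ is needed in parts (a) and (b). The log-barrier with exact losses has regret $O(n\log^nT)$ ([1], as reported in [14]). For fixed $n$ and $T=\mathrm{poly}(1/r)$, this is polylogarithmic in $1/r$.

## Appendix B. Auxiliary Results

**Lemma 10** ([4, Lemma 11], in the form of [13, Lemma 14]) *If $\epsilon>0$ and $V_t=\epsilon I+\sum_{s\le t}x_sx_s^\top$, then*
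$$\sum_{t=1}^Tx_t^\top V_t^{-1}x_t\le n\log\Big(1+\frac{\sum_t\|x_t\|_2^2}{n\epsilon}\Big).$$

The next lemma extends this bound. Past terms may be discounted differently in every round, provided that the discounts are repaid in regularization. The capped weights in its proof are those of He et al. [6].

**Lemma 11** *Let $L\ge8$, $n\le e^L$ and $1\le\Gamma\le e^L$. Suppose that $\|x_t\|_2^2\le e^L$, $Q_t\succeq e^{-L}I$ and $x_t^\top Q_t^{-1}x_t\le16$. For arbitrary $\rho_{s,t}\ge0$, put*
$$\mu_t=1+\Gamma^{-2}\sum_{s\le t}\rho_{s,t},\qquad H_t=\mu_tQ_t+\sum_{s\le t}\frac{x_sx_s^\top}{1+\rho_{s,t}}.$$
*Then $\sum_{t=1}^Tx_t^\top H_t^{-1}x_t\le C\,\Gamma nL\log T$.*

**Proof** Let $\ell_t=x_t^\top H_t^{-1}x_t$, so that $\ell_t\le16/\mu_t$. Rounds with $\mu_t\ge T$ contribute at most $16$ in total. Split the others into at most $1+\log_2T$ classes $I_\mu=\{t:\mu\le\mu_t<2\mu\}$, for $\mu=1,2,4,\dots$

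Fix $\mu$ and put $\kappa=1/(\mu\Gamma)\le1$. Starting from $A_0=\mu e^{-L}I$, define for *all* $t\le T$
$$\tau_t=x_t^\top A_{t-1}^{-1}x_t,\qquad\omega_t=\min\{1,\kappa/\tau_t\},\qquad A_t=A_{t-1}+\omega_tx_tx_t^\top,$$
with $\omega_t=1$ if $\tau_t=0$. We claim that
$$\ell_t\le16\Gamma\omega_t\tau_t\qquad\text{for }t\in I_\mu.\tag{1}$$

If $\tau_t>\kappa$, the right side equals $16/\mu$ and (1) holds. Otherwise $\omega_t=1$. Put $y=A_{t-1}^{-1}x_t$ and $c_s=\omega_sx_s^\top y$ for $s<t$. Then
$$x_t=A_0y+\sum_{s<t}c_sx_s,\qquad y^\top A_0y+\sum_{s<t}c_s^2\le\tau_t,\qquad c_s^2\le\omega_s^2\tau_s\tau_t\le\kappa\tau_t.$$
Since $A_0\preceq\mu_tQ_t$, Cauchy–Schwarz gives, for every $v$,
$$(x_t^\top v)^2\le\Big(y^\top A_0y+\sum_{s<t}c_s^2(1+\rho_{s,t})\Big)\,v^\top H_tv.$$
Hence $\ell_t\le\tau_t(1+2\mu\Gamma^2\kappa)\le3\Gamma\tau_t$, which proves (1).

To sum (1), let $\Lambda=e^{3L}/\kappa$ and define
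$$\tau_t'=x_t^\top(A_{t-1}+\Lambda I)^{-1}x_t\le\tau_t,\qquad\Phi_t=\log\frac{\det(A_t+\Lambda I)}{\det A_t}\ge0.$$
As $\omega_t\tau_t\le1$,
$$\Phi_{t-1}-\Phi_t=\log(1+\omega_t\tau_t)-\log(1+\omega_t\tau'_t)\ge\tfrac12\omega_t(\tau_t-\tau_t').$$
Also $\Phi_0\le n\log(1+e^{5L})\le6nL$. Therefore
$$\sum_{t=1}^T\omega_t(\tau_t-\tau'_t)\le12nL.\tag{2}$$

We have $\tau'_t\le e^L/\Lambda\le\kappa/2$, so each round with $\omega_t<1$ contributes at least $\kappa/2$ to (2). There are thus at most $24nL/\kappa$ such rounds. Using $n\le e^L$ and $48L\le e^L$,
$$\sum_s(1-\omega_s)x_sx_s^\top\preceq\frac{24nLe^L}\kappa I\preceq\frac\Lambda2I.$$
Since $\Lambda/2\ge2e^L$, it follows that
$$A_{t-1}+\Lambda I\succeq V_t:=e^LI+\sum_{s\le t}x_sx_s^\top.$$
So $\tau'_t\le x_t^\top V_t^{-1}x_t$, and (1) and (2) give
$$\sum_{t\in I_\mu}\ell_t\le16\Gamma\Big(12nL+\sum_{t\in I_\mu}x_t^\top V_t^{-1}x_t\Big).$$
The matrices $V_t$ do not depend on $\mu$. Sum over the classes and apply Lemma 10. ∎

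**Lemma 12** *Let $\varphi$ be convex on $[\frac12,\frac52]$ with oscillation at most $M$, and let $0<s\le\frac14$. Then*
$$\int_1^2\big(\varphi(a+s)+\varphi(a-s)-2\varphi(a)\big)\,da\le8Ms^2.$$

**Proof** With $\chi(a)=\varphi(a)-\varphi(a-s)$, the integral equals $\int_2^{2+s}\chi-\int_1^{1+s}\chi$. By convexity, $\varphi$ is $4M$-Lipschitz on $[\frac34,\frac94]$. So $|\chi|\le4Ms$ in both integrals. ∎

## Appendix C. Proofs in Section 3

### C.1. Proof of Lemma 4

Drop the index $t$ from $z_t$, $\beta_t$ and $\sigma_t$. Concavity of $e^{-f_t}$ gives $z>-1$ and $f_t(u)\ge f_t(w_t)-\log(1+z)$. By Assumption 3(a) and (d),
$$\frac{e^{-4}}{2+z}\le\beta\le\frac1{2+z}.$$
Moreover,
$$z-\log(1+z)=\int_0^z\frac{s\,ds}{1+s}\ge\frac{z^2}{2(2+z)}.$$
So $\hat f_t$ lies between the tangent and $f_t$. Convexity will follow from the Hessian bound.

Let primes denote derivatives in a direction $v$. Put
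$$\eta=\frac1L\le\frac18,\qquad\theta=1-3\eta,\qquad a=\frac{z'}{2+z},\qquad b=\frac{F'}\nu,\qquad q=\frac{F''}\nu.$$
Assumption 3(a) gives $b^2\le q$. For $\ell=\log\beta$ we have $\ell'=\eta b-\theta a$ and $\ell''=\eta q+\theta a^2$. Direct differentiation yields
$$\hat f_t''=\beta\Big((z'+z\ell')^2+\frac{z^2}2(\ell''-\ell'^2)\Big).$$

Using $2|ab|\le2a^2+q/2$,
$$\begin{aligned}\ell''-\ell'^2&=\eta q+3\eta\theta a^2-\eta^2b^2+2\eta\theta ab\\&\ge\eta\theta a^2+\eta\big(1-\eta-\tfrac\theta2\big)q\;\ge\;\tfrac\eta2(a^2+q).\end{aligned}$$
Using $(X+Y)^2\ge X^2/2-Y^2$ and $2+3\eta z\ge13/8$,
$$(z'+z\ell')^2=\big(a(2+3\eta z)+\eta zb\big)^2\ge a^2-\eta^2z^2q.$$
Combining these bounds,
$$\hat f_t''\ge\beta\Big(a^2\big(1+\tfrac{\eta z^2}4\big)+\tfrac{\eta z^2q}8\Big)\ge e^{-4}\Big(\frac{1+\eta z^2/4}{(2+z)^3}\,z'^2+\frac{\sigma F''}{8\nu L}\Big).$$

The fraction multiplying $z'^2$ is at least $1/64$ when $z\le2$. When $z\ge2$, it is at least $\frac\eta{4\sigma}\big(\frac z{2+z}\big)^4\ge\frac1{64L\sigma}$. Since $z'^2=(\nabla_t^\top v)^2$, the claim follows. ∎

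The same calculation with $b=q=0$ shows that deleting the factor $\exp(F/(\nu L))$ leaves a valid surrogate, as stated after Theorem 8.

### C.2. Proof of Theorem 5

Let $v=w_{t+1}-w_t$. Optimality of $w_t$ gives $\nabla\hat g_{t-1}(w_t)^\top v\ge0$. As in [13, Corollary 2],
$$0\le\delta_t\le-\nabla_t^\top v-\mathrm B_{\hat g_t}(w_{t+1}\|w_t).\tag{3}$$

We first show that $\|v\|_{w_t}\le\frac12$. Otherwise, let $u$ be the point of the segment $[w_t,w_{t+1}]$ with $\|u-w_t\|_{w_t}=\frac12$. Assumption 3(b) gives $\mathrm B_F(u\|w_t)\ge1/32$. By convexity, $\mathrm B_F(w_{t+1}\|w_t)\ge\|v\|_{w_t}/16$. By Assumption 3(c), the right side of (3) is then at most $(2-\frac{40}{16})\|v\|_{w_t}<0$, a contradiction.

By Taylor's theorem, the divergence in (3) equals $\frac12v^\top\nabla^2\hat g_t(\xi_t)v$ for some $\xi_t$ on the segment. Set
$$x_t=\nabla_t,\qquad Q_t=\nabla^2F(\xi_t),\qquad\rho_{s,t}=L\sigma_s(\xi_t),\qquad\Gamma=L\sqrt\nu\le e^L.$$
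Assumption 3(b) and (c) give $x_t^\top Q_t^{-1}x_t\le16$, and (d) gives the other hypotheses of Lemma 11. By Lemma 4, $\nabla^2\hat g_t(\xi_t)\succeq c_0H_t$. So (3) implies
$$\delta_t\le\frac{x_t^\top H_t^{-1}x_t}{2c_0}.$$
Lemmas 2 and 11 now give $\mathrm{Reg}_T(u)\le R(u)+\sum_t\delta_t\le40\nu L+Cn\sqrt\nu L^2\log T$. ∎

## Appendix D. Proofs in Section 4

### D.1. Proof of Theorem 7

Put $P=1/r\ge8$. We use return vectors $x\in[1,P]^n$. Dividing $x$ by its largest entry restores Assumption 6, and only shifts the loss and its surrogate by a constant. A round with return $\mathbf 1$ has $f_t=\hat f_t=0$, so any shorter sequence can be padded to length $T$.

The market can add an almost linear function to $\hat g_t$, whichever surrogates are chosen.

**Lemma 13** *Let $\theta\in[0,M]^n$ and $N\ge M$. If the return $\mathbf 1+\theta/N$ is presented for $N$ rounds, then for all $u\in\Delta_n$, summing over these rounds,*
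$$0\le\theta^\top u+\sum_tf_t(u)\le\frac{M^2}{2N},\qquad0\le\sum_t(f_t-\hat f_t)(u)\le\frac{M^2}{2N}.$$
*In particular, $|\theta^\top u+\sum_t\hat f_t(u)|\le M^2/(2N)$.*

**Proof** All portfolio returns lie in $[1,1+M/N]$. On this interval, $-\log$ exceeds each of its tangents by at most $M^2/(2N^2)$. Apply this to the tangents at $1$ and at the player's return. ∎

Let $U=\lfloor T^{1/32}\rfloor$. For large enough $C$, we have $U\ge2^{30}(nP)^3$. Put $m=2\lfloor n/4\rfloor$ and $d=n-m-2$, both of which are at least $n/4$. Choose parameters as follows.

| Part | $K$ | $A$ |
|---|---|---|
| (a) | $\lfloor\min\{P,e^{n/64}\}\rfloor$ | $2^{18}$ |
| (b) | $\lfloor\min\{P^2,e^{n/64}\}\rfloor$ | $2^{18}$ |
| (c) | $1$ | $8/P$ |

In each case it suffices to force regret at least
$$\frac{Kd\log U}{256A}.\tag{4}$$
This quantity is at most $U$. We may therefore assume that the algorithm's worst-case regret is at most $U$.

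**Step 1: The regularizer is bounded away from the boundary.** Let $\Delta^\circ=\{u\in\Delta_n:\min_ju_j\ge1/U\}$. We show that $R\le U+1$ on $\Delta^\circ$.

For each $j$, consider a separate game that uses Lemma 13 with $M=U(U+1)$, $\theta=Me_j$ and $N=M^2$. Let $u^j$ minimize $\hat g_T$ in that game. By Lemma 2,
$$U\ge\mathrm{Reg}_T(e_j)\ge\hat g_T(u^j)-\sum_tf_t(e_j)\ge R(u^j)+M(1-u^j_j)-1.$$
Thus $R(u^j)\le U+1$ and $u_j^j\ge1-1/U$.

It remains to see that the convex hull of $u^1,\dots,u^n$ contains $\Delta^\circ$. Otherwise, some $u\in\Delta^\circ$ and some $\zeta$ satisfy $\zeta^\top u>\max_j\zeta^\top u^j$. Normalize $\zeta$ to have minimum $0$ and maximum $\zeta_j=1$. Then $\zeta^\top u\le1-1/U\le\zeta^\top u^j$, a contradiction.

**Step 2: Targets, tests and the comparator.** Divide the assets into $m$ *marker* assets indexed by $[m]$, $d$ *test* assets, a *reference* asset and a *cash* asset.

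There are sets $S_1,\dots,S_K\subset[m]$ of size $m/2$ with $|S_k\setminus S_l|\ge m/8$ for $k\ne l$. Indeed, greedy selection and Hoeffding's inequality give at least $e^{m/16}\ge K$ binary words of length $m/2$ at pairwise distance at least $m/8$. Each word selects one asset from each of $m/2$ fixed pairs.

Fix $k\in[K]$ and a test asset $i$. For $a,b\in[\frac12,\frac52]$, define a target portfolio $w(a,b)$ by the table below. The table also defines the comparator $u^*$ and, for $a,b\in[1,2]$, a test return $x$.

| Asset | $w(a,b)$ | $u^*$ | $x$ |
|---|---|---|---|
| marker in $S_k$ | $a/(8m)$ | $1/(8mP)$ | $1$ |
| marker outside $S_k$ | $a/(8mP)$ | $1/(8mP)$ | $P$ |
| test asset $i$ | $b/(8d)$ | $1/(8d)$ | $2$ |
| other test asset | $1/(8d)$ | $1/(8d)$ | $1$ |
| reference | $1/8$ | $5/8$ | $1+\lambda$ |
| cash | remainder | remainder | $1$ |

Here
$$\lambda=\frac{(P-1)(a-1)}{8P}+\frac{b-1}{4d}\in\Big[0,\frac38\Big].$$
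Both cash weights are at least $1/8$, and every weight is at least $2/U$. The comparator does not depend on $k$, $i$, $a$ or $b$. The choice of $\lambda$ ensures that
$$x^\top w(a,b)=x^\top u^*\in[1,2].\tag{5}$$

**Step 3: The market's strategy.** The market makes passes $j=1,\dots,U^3$. Each pass contains one *test round* for each pair $(k,i)$, so there are fewer than $U^4$ test rounds. Let $\Psi$ denote $R$ plus the surrogates of the test rounds so far. Each of these surrogates takes values in $[-2P,0]$. By Step 1, $\Psi$ has oscillation at most $U^5$ on $\Delta^\circ$.

Put $\gamma=U^{-5}$ and $\varepsilon=\gamma^2$. Before a test round, the market picks $a,b\in[1,2]$ as described in Step 4. It then takes a subgradient $\theta$ of $\Psi$, relative to $\Delta_n$, at $w=w(a,b)$. All the points $w+(e_p-e_q)/U$ lie in $\Delta^\circ$, so $\theta$ has oscillation at most $U^6$.

The market now uses one block of Lemma 13 to arrange that
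$$\hat g_{t-1}(u)=\Psi(u)-\Theta^\top u+\text{const}+E(u),\qquad|E(u)|\le\varepsilon,\tag{6}$$
with $\Theta=\theta-\gamma x$. It then presents $x$ in round $t$. After the last test, a final block arranges the same representation for $\hat g_T$, with $\Theta$ a subgradient of $\Psi$ at $u^*$. The same oscillation bound holds for this subgradient.

To see that this is possible, start from $\Theta=0$. Each required change in $\Theta$, after adding a multiple of $\mathbf 1$, lies in $[0,3U^6]^n$. Use blocks of length $N=U^{27}$. There are at most $U^4$ blocks, so the game takes at most $U^{32}\le T$ rounds. The errors of all blocks sum to at most $\frac92U^{-11}\le\varepsilon$. The total of $(f_t-\hat f_t)(u^*)$ over all blocks is also at most $\varepsilon$.

In a test round, write $y=x^\top w$ and $y_t=x^\top w_t$. The target $w$ minimizes $\Psi(u)-\theta^\top u$, while $w_t$ minimizes (6). Hence $\gamma y_t\le\gamma y+2\varepsilon$, so
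$$1\le y_t\le y+2\gamma\le3.\tag{7}$$

**Step 4: Some target has little curvature.** For the test $(k,i)$ in pass $j$, put
$$\tau=\tau_j=\frac1{16A(U^2+j)}\le\frac1U,\qquad v=\tau(e_i-e_{\rm cash}).$$
We show that $a,b\in[1,2]$ can be chosen so that
$$\Psi(w+v)+\Psi(w-v)-2\Psi(w)\le\tau/8.\tag{8}$$
We do this by bounding the average, over $(a,b)\in[1,2]^2$, of each summand's contribution to the left side.

*The regularizer.* We have $w(a,b)\pm v=w(a,b\pm8d\tau)$. Step 1 and Lemma 12, applied in $b$, bound its average contribution by $512(U+1)d^2\tau^2\le AU^2\tau^2$.

*Earlier tests of another test asset.* Their returns satisfy $x_s^\top v=0$. Since their surrogates are ridge functions, they contribute nothing.

*An earlier test $(l,i)$, in round $s$.* Subtract the tangent from $\hat f_s$, which does not change second differences. What remains is $\psi(x_s^\top u)$, where $\psi$ is convex on $[1,P]$. By Definition 1 and (7),
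$$0\le\psi(\xi)\le\frac\xi{y_s}-1-\log\frac\xi{y_s}\le\xi\qquad\forall\xi\in[1,P].\tag{9}$$
For fixed $b\in[1,2]$, we have $x_s^\top w(a,b)=\alpha+\kappa a$ with $\alpha\in[1,\frac32]$. The slope satisfies
$$\kappa=\frac{P-1}{16P}\ge\frac1{32}\quad\text{if }l=k,\qquad\kappa\ge\frac{(P-1)|S_k\setminus S_l|}{8m}\ge\frac P{128}\quad\text{if }l\ne k.$$
Since $x_s^\top v=\tau$, moving by $\pm v$ has the same effect on $\psi$ as changing $a$ by $\pm\tau/\kappa$. We now treat the three parts.

- **(a)** By (9), the function $a\mapsto\psi(\alpha+\kappa a)$ has oscillation at most $\frac32+\frac52\kappa\le51\kappa$ on $[\frac12,\frac52]$. By Lemma 12, the average contribution is at most $408\tau^2/\kappa$.
- **(b)** The surrogate itself is $-\log(\alpha+\kappa a)$, with oscillation at most $\log5<2$. By Lemma 12, the average contribution is at most $16\tau^2/\kappa^2$.
- **(c)** Here (9) forces $\psi(\xi)=\beta(\xi-y_s)^2$ with $0\le\beta\le P/(P-3)^2\le4/P$. The contribution is at most $8\tau^2/P$.

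In every part, an earlier test therefore contributes at most $A\tau^2$ on average if $l=k$, and at most $A\tau^2/K$ if $l\ne k$. Each pair $(l,i)$ has been tested at most $j$ times. So the average of the left side of (8) is at most $A(U^2+2j)\tau^2\le\tau/8$, and a suitable $(a,b)$ exists.

**Step 5: Each test produces regret.** The subgradient inequality at $w-v$, together with (8), gives
$$\Psi(w+v)-\Psi(w)-\theta^\top v\le\tau/8.$$
Since $w$ minimizes $\Psi(u)-\theta^\top u$, equation (6) yields
$$\hat g_{t-1}(w+v)-\hat g_{t-1}(w_t)\le\tau/8+\gamma(y+\tau-y_t)+2\varepsilon\le\tau/8+4\gamma.$$

Let $z=y/y_t-1$. By (5) and (7), $z\in[-2\gamma,1]$. Using $\hat f_t(w_t)=-\log y_t$ and $\hat f_t(w+v)\le-\log(y+\tau)$,
$$\delta_t\ge\hat g_t(w_t)-\hat g_t(w+v)\ge\log(1+\tau/y)+\log(1+z)-\tau/8-4\gamma.$$
By (5) and Definition 1,
$$(f_t-\hat f_t)(u^*)\le z-\log(1+z).$$
We have $\log(1+\tau/y)\ge\tau/4$. The function $2\log(1+z)-z$ is nonnegative on $[0,1]$ and at least $2z$ on $[-\frac12,0]$. Therefore
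$$\delta_t-(f_t-\hat f_t)(u^*)\ge\tau_j/8-8\gamma.\tag{10}$$

**Step 6: Summation.** Apply Lemma 2 at $u^*$. The test rounds satisfy (10). The other rounds contribute at least $-\varepsilon$ in total, because $\delta_t\ge0$. The final block ensures that $\hat g_T(u^*)-\min\hat g_T\le2\varepsilon$, and $R(u^*)\ge0$. Thus
$$\mathrm{Reg}_T(u^*)\ge\frac{Kd}{128A}\sum_{j=1}^{U^3}\frac1{U^2+j}-8\gamma U^4-3\varepsilon\ge\frac{Kd\log U}{128A}-\frac9U.$$
Since $U\ge2^{30}$ and $A\le2^{18}$, this is at least (4). The algorithm is deterministic, so the market's strategy defines a fixed sequence of returns. ∎

### D.2. Proof of Theorem 8

We verify Assumption 3. The function $e^{-f_t}$ is linear, and $\|v\|_u^2=\sum_iv_i^2/(u_i+r/n)^2$.

(a) The oscillation of $F$ is at most $n\log(2n/r)\le nL$. The gradient inequality is Cauchy–Schwarz.

(b) If $\|u-w\|_w\le\frac12$, then $u_i+r/n\le\frac32(w_i+r/n)$ for all $i$. So $\|v\|_u\ge\frac23\|v\|_w$.

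(c) We have $|r_t^\top v|\le\|v\|_w\,(r_t^\top w+r)\le2\|v\|_w\,r_t^\top w$.

(d) We have $\|v\|_2^2\le4\|v\|_u^2$, $\|\nabla f_t(w)\|_2^2\le n/r^2$ and $|\nabla f_t(w)^\top(u-w)|\le1/r$.

Theorem 5 now gives the bound. ∎

## Appendix E. Proof of Theorem 9

A $\nu$-self-concordant barrier satisfies $(\nabla F(w)^\top v)^2\le\nu\|v\|_w^2$ by definition. We also use three standard facts [11, Theorem 2.1.1 and Proposition 2.3.2], valid for $w$ in the interior of $\mathcal K$:

1. If $\|v\|_w\le1$, then $w+v\in\mathcal K$.
2. If $\|u-w\|_w<1$, then $\|v\|_u\ge(1-\|u-w\|_w)\|v\|_w$.
3. If $u\in\mathcal K$ and $0\le s<1$, then $F(w+s(u-w))\le F(w)-\nu\log(1-s)$.

By scaling, assume $\alpha=1$. We verify Assumption 3, noting that the ball of radius $1/T$ around any point of $\mathcal D$ lies in $\mathcal K$.

For $u,w\in\mathcal D$, the point $u+(u-w)/(2nT)$ lies in $\mathcal K$. Fact 3 then gives $F(u)-F(w)\le\nu\log(2nT+1)\le\nu L$, which proves (a). Fact 2 gives (b).

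Exp-concavity implies $\nabla f_t(w)^\top(u-w)\le1$ for all $u\in\mathcal K$. Together with Fact 1, this gives (c). It also gives $\|\nabla f_t(w)\|_2\le T$ on $\mathcal D$, and hence $|\nabla f_t(w)^\top(u-w)|\le2nT$. Finally, Fact 1 gives $\|v\|_2\le n\|v\|_w$, which completes (d).

Theorem 5 therefore bounds the regret against every point of $\mathcal D$. For $u\in\mathcal K$, concavity and nonnegativity of $e^{-f_t}$ give
$$f_t\big((1-1/T)u\big)\le f_t(u)-\log(1-1/T).$$
Passing from $\mathcal D$ to $\mathcal K$ thus costs at most $-T\log(1-1/T)\le2$. ∎
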